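\documentclass[draftclsnofoot,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rcf}{R_{\textrm{cf-half}}}
\newcommand{\Ch}{C_{\textrm{half}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Capacity of Half-Duplex Gaussian Relay Channels over Intervals of Noise Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the time-division half-duplex Gaussian relay channel with correlated noises, with a fixed schedule and fixed positive powers in each phase. Zhang, Jiang, Goldsmith, and Cui found its capacity at the one correlation coefficient that makes it degraded or reversely degraded. We extend the reversely-degraded result from a point to an interval. If the source-relay link is weaker than the direct link and the relay power exceeds a finite threshold, Gaussian Compress-and-Forward (CF) achieves the capacity for every correlation coefficient from the reversely-degraded value up to $1$. No threshold is needed at the coefficient $1$, nor, under an explicit condition on the gains, on a shorter interval starting at the reversely-degraded value. Except at that value, these capacities are strictly below the max-flow min-cut bound. For arbitrary positive gains, we also divide the coefficients in $(-1,1)$ into two explicit sets. On the first, Gaussian CF achieves the capacity for all sufficiently large relay powers. On the second, which includes independent noises, it is strictly suboptimal for every relay power.
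\end{abstract}

\section{Introduction}
The study of the relay channel began with van der Meulen~\cite{vdm}. Cover and El Gamal~\cite{cover} gave the max-flow min-cut bound and the Decode-and-Forward (DF) and Compress-and-Forward (CF) strategies, and settled the degraded and reversely-degraded cases. The corresponding bounds for a time-division half-duplex Gaussian relay are due to H{\o}st-Madsen and Zhang~\cite{anders}.

Zhang, Jiang, Goldsmith, and Cui~\cite{zjgc} allowed the relay and destination noises to have a correlation coefficient $\rho_z$. Let $\gamma_{21}$ and $\gamma_{31}$ be the normalized source-relay and source-destination gains. For both duplex modes, they showed that DF is optimal at $\rho_z=\sqrt{\gamma_{31}/\gamma_{21}}$~\cite[Theorem 1]{zjgc}, and that direct transmission, a special case of CF, is optimal at $\rho_z=\sqrt{\gamma_{21}/\gamma_{31}}$~\cite[Theorem 3]{zjgc}. For given gains, this determines the capacity at a single coefficient.

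Later, Zhou and Yu~\cite{zhou} showed that full-duplex CF is within $\frac12\log_23$ bits of the capacity for every $\rho_z$. Upper bounds below the max-flow min-cut bound were obtained for independent Gaussian noises in~\cite{wbo,egn}. If the relay has a separate noiseless link to the destination, CF is optimal for fully correlated Gaussian noises~\cite{kim,guo}, and also for certain modulo-sum channels whose capacity is below that bound~\cite{ary}. A separate link, however, excludes coherent combining of the source and relay signals. In the model of~\cite{zjgc} the two signals add, and a converse for CF must show that correlating them is useless.

In this paper we improve the half-duplex part of~\cite[Theorem 3]{zjgc}. The time-division parameter and the powers are fixed and positive, as they are there. For $\gamma_{21}<\gamma_{31}$ and relay power above a finite threshold, we prove that the Gaussian CF rate is the capacity on all of $[\sqrt{\gamma_{21}/\gamma_{31}},1]$. The threshold can be dropped at $\rho_z=1$, and near the left endpoint if the source-relay link is weak enough. We then determine exactly the coefficients in $(-1,1)$ at which this rate is optimal for large relay power. In particular, the interval cannot be extended to the left. We prove that the thresholds exist but do not evaluate them, and we make no claim about the full-duplex mode.

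The converse moves the destination along a path of auxiliary receivers and follows the mutual information by the I-MMSE relation~\cite{gsv,pv}. Auxiliary receivers were used in a different way for relay converses in~\cite{gn,egn}. The suboptimality result combines correlation-preserving relaying~\cite{kang,mlk} with the Hermite perturbations of Abbe and Zheng~\cite{abbe}.

Section~\ref{sec_model} gives the model. Section~\ref{sec_main} presents the bounds and the capacity results, Section~\ref{sec_num} gives numerical examples, and Section~\ref{sec_con} concludes. The longer proofs are in the appendices.

\section{Channel Model}\label{sec_model}
We use the half-duplex model of~\cite[Section II-B]{zjgc}. The relay listens during a fraction $\alpha\in(0,1)$ of each slot, while the source has power $P_1^{(1)}$. During the remainder, the source and the relay have powers $P_1^{(2)}$ and $P_2$. With $\gamma_{32}$ the normalized relay-destination gain, put
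\[
a=\sqrt{\gamma_{21}P_1^{(1)}},\quad b=\sqrt{\gamma_{31}P_1^{(1)}},\quad c=\sqrt{\gamma_{31}P_1^{(2)}},\quad S=\gamma_{32}P_2,\quad \rho=\rho_z .
\]
We assume $a,b,c,S>0$. Out of $n$ channel uses, $n_1=\alpha n+O(1)$ belong to the first phase and $n_2=n-n_1$ to the second. After normalization, the received vectors are
\[
Y_1=aX+Z_1,\qquad Y=bX+Z,\qquad Y'=cX'+F+Z'.
\]
Here $X\in\mathbb R^{n_1}$ and $X'\in\mathbb R^{n_2}$ are functions of the message $M$. The relay receives $Y_1$ and sends $F$, and the destination receives $(Y,Y')$. The noises are standard Gaussian and independent over time. Corresponding coordinates of $Z_1$ and $Z$ have correlation $\rho$, and $Z'$ is independent of both. We denote the capacity by $\Ch$.

Write $\ip AB=\E[A^{T}B]$ and $\|A\|^2=\ip AA$. The power constraints are $\|X\|^2\le n_1$, $\|X'\|^2\le n_2$, and $\|F\|^2\le n_2S$. In the upper bounds, $F$ may be any function of the whole vector $Y_1$. There we also assume
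\[
\|X\|^2=n_1,\qquad \|X'\|^2=n_2 .
\]
This loses nothing, since the source can add constant vectors that the receivers subtract. Logarithms are natural, $\Gamma(x)=\frac12\log(1+x)$, and $\cN(0,x)$ denotes white Gaussian noise of variance $x$ per coordinate.

\section{Capacity Upper Bounds and Achievable Rates}\label{sec_main}
We first recall the CF rate. We then give two upper bounds, which meet it when combined.

\subsection{Compress-and-Forward}
For a quantization noise power $q>0$, define
\[
t_*=1-\rho^2,\qquad \eps_*=a-\rho b,\qquad s_*=b^2+\frac{\eps_*^2}{t_*+q}.
\]
If $|\rho|<1$, then as $q\to0$ the quantity $s_*$ increases to
\[
s_\infty=b^2+\eps_*^2/t_*=a^2+(b-\rho a)^2/t_* .
\]
By~\cite[Proposition 6]{zjgc}, CF with Gaussian codebooks achieves
\begin{equation}\label{eq_cf}
\Rcf=\alpha\Gamma(s_*)+(1-\alpha)\Gamma(c^2),
\end{equation}
evaluated at
\[
q=q_{\rm cf}:=\frac{1-\rho^2+a^2+b^2-2\rho ab}{(1+b^2)\Big[\big(1+\frac{S}{1+c^2}\big)^{(1-\alpha)/\alpha}-1\Big]}.
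\]
Substitution shows that this rate can also be written as
\begin{equation}\label{eq_cf2}
\Rcf=\alpha\Gamma(b^2)+(1-\alpha)\Gamma(c^2+S)-\alpha\Gamma(t_*/q_{\rm cf}).
\end{equation}
The optimality of CF will depend on the polynomial
\begin{align}
\Psi(\rho)&=2a\rho^2+(3a^2-1)b\rho-a(1+a^2+2b^2)\nonumber\\
&=-(ab+\rho)(b-\rho a)-a(1-\rho^2+a^2+b^2-2\rho ab).\label{eq_psi}
\end{align}

\subsection{Upper Bounds}
We attach two quantities to a code. The first is the information that the relay forwards about its own noise:
\[
j=I(Y_1;F+Z'\mid M,Y).
\]
For the second, let $L_r=rX+\cN(0,r)$ and $L'=\frac{c^2}{2}X'+\cN(0,\frac{c^2}{2})$, with independent noises, and put
\[
\Delta(r)=\big\|\E[(1+r)X-L_r\mid L_r,L']\big\|^2 .
\]
This would be zero for independent white Gaussian inputs. If the noise in $L_r$ is realized as a Brownian motion in $r$, the conditional expectation is a martingale. Hence $\Delta$ is nondecreasing.

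\begin{Proposition}[\textbf{Multiple-access bound without coherent gain}]\label{prop_mac}
The inequality
\begin{equation}\label{eq_mac}
I(M;Y,Y')\le n_1\Gamma(b^2)+n_2\Gamma(c^2+S)-j+K\Delta(r)
\end{equation}
holds for every code in each of the following cases:
\begin{enumerate}[(a)]
\item $\rho b\ge a$, with $K=0$;
\item $|\rho|<1$ and $\Psi(\rho)>0$, with some $K<\infty$ and $r<s_\infty$ that depend only on $a,b,\rho$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Since $h(Y,Y'\mid M)=h(Z)+h(Z')+j$, it suffices to bound $h(Y,Y')$. In case (a), let $T=Y+\cN(0,\rho b/a-1)$. Then $Y_1-(a/b)T$ is Gaussian noise uncorrelated with the noise in $T$, so $M\to T\to Y_1$ is a Markov chain. Thus $X'$ and $F$ are conditionally independent given $T$, and
\[
\|Y'-\E[Y'\mid T]\|^2\le n_2(1+c^2+S).
\]
The Gaussian bounds on the two terms of $h(Y,Y')\le h(Y)+h(Y'\mid T)$ give \eqref{eq_mac}. Case (b) is proved in Appendix~\ref{app_mac}.
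\end{proof}

\begin{Proposition}[\textbf{Broadcast bound with quantization loss}]\label{prop_bc}
Fix $a$ and $c$. In each case below, there are constants $\kappa,\delta\ge0$, independent of the code and of $n_1,n_2$, such that
\begin{equation}\label{eq_bc}
I(M;Y,Y')\le n_1\Gamma(s_*)+n_2\Gamma(c^2)+\kappa\big[j-n_1\Gamma(t_*/q)\big]-\delta\Delta(r).
\end{equation}
\begin{enumerate}[(a)]
\item The pair $(b,\rho)$ lies in a compact set $\mathcal K\subset\{b>0,\ |\rho|<1,\ b\ne\rho a\}$, $0\le r<\min_{\mathcal K}s_\infty$, and $q\le q_0$ for some $q_0=q_0(a,c,\mathcal K,r)>0$. Here $\delta>0$ does not depend on $q$, and $\kappa\to0$ as $q\to0$.
\item $a<b$, $\rho\in[a/b,1)$, and $q\le q_0$ for some $q_0=q_0(a,b,c)>0$. Here $\delta=0$.
\item $b^4>a^2(1+2b^2)$, $\rho\in[a/b,\rho_1]$ for some $\rho_1=\rho_1(a,b,c)\in(a/b,1)$, and $q>0$ is arbitrary. Here $\delta=0$.
\end{enumerate}
\end{Proposition}
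The proof is given in Appendix~\ref{app_bc}.

\subsection{Capacity-Achieving Cases}
\begin{Theorem}[\textbf{Capacity over an interval of correlations}]\label{thm_int}
Let $a<b$. Then $\Ch=\Rcf$ in each of the following cases:
\begin{enumerate}[(i)]
\item for every $\rho\in[a/b,1]$, if $S\ge S_0$, where $S_0=S_0(a,b,c,\alpha)$ is finite;
\item for every $\rho\in[a/b,\rho_1]$ and all $S$ and $\alpha$, if $b^4>a^2(1+2b^2)$, where $\rho_1=\rho_1(a,b,c)>a/b$;
\item for $\rho=1$ and all $S$ and $\alpha$, in which case
\[
\Ch=\alpha\Gamma(b^2)+(1-\alpha)\Gamma(c^2+S).
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
Only the converse is needed. At $\rho=1$ we have $t_*=0$, so (iii) follows from Proposition~\ref{prop_mac}(a), $j\ge0$, \eqref{eq_cf2}, and Fano's inequality.

For $\rho<1$, take $q=q_{\rm cf}$ and add $\kappa$ times \eqref{eq_mac} to \eqref{eq_bc}. The terms in $j$ cancel, and \eqref{eq_cf} and \eqref{eq_cf2} give
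\begin{equation}\label{eq_comb}
(1+\kappa)\big[I(M;Y,Y')-n\Rcf\big]\le(\kappa K-\delta)\Delta(r)+O(1).
\end{equation}
Since $\rho b\ge a$, we have $K=0$. Fano's inequality therefore gives $\Ch\le\Rcf$ whenever \eqref{eq_bc} holds. As $S\to\infty$, $q_{\rm cf}\to0$ uniformly in $\rho$, so Proposition~\ref{prop_bc}(b) yields (i). Proposition~\ref{prop_bc}(c) yields (ii).
\end{proof}

\begin{Remark}
The endpoint $\rho=a/b$ is the half-duplex case of~\cite[Theorem 3]{zjgc}. At every other point of Theorem~\ref{thm_int}, $s_*>b^2$, so the relay strictly increases the capacity. The capacity there is also strictly below the max-flow min-cut bound~\cite[Proposition 2]{zjgc}. For $\rho<1$, independent inputs already make the two cuts larger than \eqref{eq_cf} and \eqref{eq_cf2}. For $\rho=1$, the bound equals $\alpha\Gamma(b^2)+(1-\alpha)\Gamma((c+\sqrt S)^2)$.
\end{Remark}

The next theorem does not assume $a<b$.

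\begin{Theorem}[\textbf{The correlations at which CF is optimal}]\label{thm_dich}
Fix $a,b,c,\alpha$ and $\rho\in(-1,1)$. If $\rho b\ge a$ or $\Psi(\rho)>0$, then $\Ch=\Rcf$ for all sufficiently large $S$. Otherwise, $\Ch>\Rcf$ for every $S>0$.
\end{Theorem}
\begin{proof}
If $\rho b\ge a$, then $a<b$ and Theorem~\ref{thm_int}(i) applies. If $\Psi(\rho)>0$, then $b\ne\rho a$ by \eqref{eq_psi}. Take $K$ and $r$ from Proposition~\ref{prop_mac}(b), and apply Proposition~\ref{prop_bc}(a) with $\mathcal K=\{(b,\rho)\}$. For large $S$ we have $\kappa K\le\delta$, and \eqref{eq_comb} gives the converse. The strict inequality in the remaining case is proved in Appendix~\ref{app_sub}.
\end{proof}

\begin{Remark}
Since $\Psi(0)<0$, the rate \eqref{eq_cf} is never the capacity when the noises are independent. Also, if $a<b$, then $\Psi(a/b)<0$ by \eqref{eq_psi}. Hence CF is strictly suboptimal immediately to the left of the intervals in Theorem~\ref{thm_int}.
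\end{Remark}

\section{Numerical Results}\label{sec_num}
The polynomial $\Psi$ is convex, with $\Psi(-1)=(a+b)(1-a^2-2ab)$ and $\Psi(1)=(a-b)(1-a^2+2ab)$. Theorem~\ref{thm_dich} can therefore give an interval at either end of $(-1,1)$. For $b=1$, it gives the following sets, with roots rounded to three decimals.
\begin{center}
\begin{tabular}{c|c}
$a$ & $\rho\in(-1,1)$ for which CF is optimal at large $S$\\ \hline
$0.2$ & $(-1,-0.552)\cup[0.2,1)$\\
$0.5$ & $[0.5,1)$\\
$1.25$ & $(0.943,1)$\\
$2.5$ & none
\end{tabular}
\end{center}
The first two rows also satisfy the condition of Theorem~\ref{thm_int}(ii). The last two have the source-side gains of the relay positions $d=0.8$ and $d=0.4$ in~\cite[Section V]{zjgc}.

For an example of Theorem~\ref{thm_int}(iii), take $a<b=c=1$, $S=2$, $\alpha=1/2$, and $\rho=1$. The capacity is $0.75$ bit, direct transmission gives $0.5$ bit, and the max-flow min-cut bound is $0.943$ bit.

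\section{Conclusion}\label{sec_con}
In the half-duplex mode, the reversely-degraded coefficient is the left endpoint of an interval on which Gaussian CF achieves the capacity, provided that the relay power is large or the source-relay link is weak enough. For large relay power, we identified all coefficients in $(-1,1)$ at which this rate is optimal. We have not determined the smallest sufficient relay power, the capacity at the other coefficients, or the full-duplex capacity.

\appendices
\section{Proof of Proposition~\ref{prop_bc}}\label{app_bc}
Fix a code and $q>0$. We leave the source and the relay unchanged, and deform the destination into one to which the relay is useless.

\subsection{Auxiliary Receivers}
For a $2\times2$ matrix $Q\succeq0$, an observation of $(A_1,A_2)$ with SNR matrix $Q$ is $Q(A_1,A_2)^T+\cN(0,Q)$, formed coordinate by coordinate with fresh noise. It is equivalent to $H(A_1,A_2)^T+\cN(0,I)$ whenever $H^TH=Q$.

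Take parameters $s$, $\omega$, $t\in(0,1]$, and $s'\in[c^2/4,c^2]$, and put
\[
\eps=\omega(t+q),\qquad s_0=s-\omega\eps,\qquad k'=\frac{c}{1+c^2},\qquad p=13-\frac{12s'}{c^2}.
\]
Let $O_1=(O_{11},O_{12})$ observe $(X,Y_1)$, and let $O_2=(O_{21},O_{22})$ observe $(X',F)$, with SNR matrices
\[
Q_1=\begin{pmatrix}s-a^2+q\omega\eps/t& a-\eps/t\\ a-\eps/t&1/t-1\end{pmatrix},\qquad
Q_2=\begin{pmatrix}s'&k'(1+s')\\ k'(1+s')&p\end{pmatrix}.
\]
We only use parameters for which $Q_1\succeq0$. Note that
\begin{equation}\label{eq_det}
t\det Q_1=s_0(1-t)-(a-\eps)^2 .
\end{equation}
Put $\cY=(O_1,O_2)$ and
\[
\cE=I(M;\cY)-n_1\Gamma(s)-n_2\Gamma(s').
\]
Since $Y=(b-\rho a)X+\rho Y_1+\cN(0,t_*)$, the true destination corresponds to
\[
(s,\omega,t,s')=(s_*,\omega_*,t_*,c^2),\qquad \omega_*=\eps_*/(t_*+q).
\]
Write $\cE_*$ for its value of $\cE$. Gaussian conditioning gives the following facts.
\begin{itemize}
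\item We have $U:=\E[Y_1\mid M,O_1]=\eps X+tO_{12}$, and $Y_1-U\sim\cN(0,t)$ is independent of $(M,O_1)$.
\item The statistic $L:=O_{11}+\eps O_{12}$ has the form $s_0X+\cN(0,s_0)$, and is sufficient for $M$ in $O_1$.
\item Given $M$, the observation $O_2$ is equivalent to $J_p=F+\cN(0,1/p)$ together with independent noise.
\item The statistic $\tilde L:=O_{21}-k'(1+s')O_{22}/p$ observes $X'$ alone, at SNR $\det Q_2/p\ge s'-c^2/p$. This is positive for $s'<c^2$, and at least $c^2/2$ at $s'=3c^2/4$.
\end{itemize}
If $\omega=0$, then $U$ is a function of $O_1$, so $M\to O_1\to F$ is a Markov chain. In that case $I(M;\cY)\le I(M;O_1)+I(M;O_2\mid O_1,F)\le n_1\Gamma(s)+n_2\Gamma(s')$. Thus
\begin{equation}\label{eq_end}
\cE\le0\quad\text{when }\omega=0 .
\end{equation}

\subsection{A Monotone Quantity}
Let $B_t$ be $aX$ plus a Brownian motion at time $1-t$ whose value at time $1$ is $Z_1$. Then $(M,U,Y_1)$ has the law of $(M,B_t,Y_1)$. Define
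\begin{align*}
\Lambda&=\E[(Y_1-B_t)/t\mid M,B_t,J_p],\\
\hat Y&=B_t+(t+q)\Lambda=\E[Y_1+q(Y_1-B_t)/t\mid M,B_t,J_p].
\end{align*}
Since $\E[\Lambda\mid M,B_t]=0$,
\begin{equation}\label{eq_y}
y_p(t):=\|\hat Y\|^2-n_1(1+a^2+q)=(t+q)^2\|\Lambda\|^2-n_1(t+q).
\end{equation}
The vector $\hat Y$ plays the role of the CF description of $Y_1$. The next lemma rests on the martingale property of the F\"ollmer drift~\cite{lehec}, and is analogous to Costa's concavity of entropy power~\cite{costa}.

\begin{Lemma}\label{lem_y}
The function $y_p(t)$ is nonincreasing in $t$ and nondecreasing in $p$. Moreover,
\[
\cJ_p:=I(Y_1;J_p\mid M,B_{t_*})-n_1\Gamma(t_*/q)=\frac12\int_0^{t_*}\frac{y_p(t)}{(t+q)^2}\,dt .
\]
\end{Lemma}
\begin{proof}
Let $t'\le t$ and $p'\ge p$, and realize $J_p$ as a degraded version of $J_{p'}$. The Brownian bridge satisfies
\[
\E[(Y_1-B_{t'})/t'\mid M,B_t,Y_1]=(Y_1-B_t)/t .
\]
By the Markov and tower properties, $\hat Y$ at $(t,p)$ is therefore a conditional expectation of $\hat Y$ at $(t',p')$. This proves the monotonicity.

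Given $M$, the vector $B_t$ observes $Y_1$ at SNR $1/t-1$. The minimum mean-square error of $Y_1$ is $n_1t$ without $J_p$, and $n_1t-t^2\|\Lambda\|^2$ with it. The chain rule and the I-MMSE relation~\cite{gsv} give
\[
\frac{d}{dt}I(Y_1;J_p\mid M,B_t)=\tfrac12\|\Lambda\|^2 .
\]
This information is at most $\frac p2\|F-\E[F\mid M,B_t]\|^2$, which tends to $0$ with $t$ by martingale convergence. Integrating and using \eqref{eq_y} completes the proof.
\end{proof}

Note that $\cJ_1=j-n_1\Gamma(t_*/q)$. Put $\Phi=\cJ_{14}-\cJ_1\ge0$. For an auxiliary receiver we identify $B_t$ with $U$, so that $\Lambda=\E[(Y_1-U)/t\mid M,\cY]$.

\subsection{Derivatives}
We use the following result~\cite{pv}. If $A$ has finite second moments and $N$ is independent standard Gaussian noise, the gradient of $I(A;HA+N)$ in $H$ is $H$ times the error covariance matrix of the conditional mean estimate of $A$.

Let $\cP A=\E[A\mid M,\cY]-\E[A\mid\cY]$. Suppose that the SNR matrix $Q$ of a pair $(A_1,A_2)$ varies while the other observation is fixed. Apply the result conditionally on that observation, with and without $M$, and subtract. This gives
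\begin{equation}\label{eq_immse}
dI(M;\cY)=\tfrac12\sum_{i,l}dQ_{il}\ip{\cP A_i}{\cP A_l}.
\end{equation}
For $Q_1$, we have $\E[Y_1\mid M,\cY]=(qU+t\hat Y)/(t+q)$ and $\cP U=\eps\cP X$. Hence $\cP Y_1=q\omega\cP X+\frac{t}{t+q}\cP\hat Y$, and \eqref{eq_immse} becomes
\begin{equation}\label{eq_d}
dI(M;\cY)=\frac{ds}{2}\|\cP X\|^2-d\omega\,\ip{\cP X}{\cP\hat Y}-\frac{dt}{2(t+q)^2}\|\cP\hat Y\|^2 .
\end{equation}

\begin{Lemma}\label{lem_der}
For fixed $Q_1$,
\begin{equation}\label{eq_d2}
\frac{d\cE}{ds'}\le-\frac{k'^2}{2}\big\|F-\E[F\mid M,\cY]\big\|^2 .
\end{equation}
For fixed $Q_2$, along a path with $\omega=k(1+s)$ for a constant $k$ and with $dt/ds\ge-k^2(t+q)^2$,
\begin{equation}\label{eq_d1}
\frac{d\cE}{ds}\le\frac{k^2}{2}y_p(t).
\end{equation}
If $s'=3c^2/4$, one may also subtract $\Delta(s_0)/(2(1+s)^2)$ from the right side of \eqref{eq_d1}.
\end{Lemma}
\begin{proof}
Since $dp/ds'<0$, \eqref{eq_immse} gives $dI/ds'\le\frac12\|\cP(X'+k'F)\|^2$. The vector $\theta'=(1+s')(X'+k'F)-O_{21}$ is $X'$ minus the noise in $O_{21}$, so $\|\theta'\|^2=n_2(1+s')$. By orthogonality,
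\[
(1+s')^2\|\cP(X'+k'F)\|^2=\|\cP\theta'\|^2\le\|\theta'\|^2-k'^2(1+s')^2\big\|F-\E[F\mid M,\cY]\big\|^2 .
\]
This proves \eqref{eq_d2}.

On the second path, \eqref{eq_d} gives $dI/ds\le\frac12\|\cP(X-k\hat Y)\|^2$. Put $\theta=(1+s_0)X-L$. Then $(1+s)\cP(X-k\hat Y)=\cP(\theta-\eps\Lambda)$ and $\ip\theta\Lambda=0$. By \eqref{eq_y},
\begin{align*}
\|\cP(\theta-\eps\Lambda)\|^2&=n_1(1+s_0)+\eps^2\|\Lambda\|^2-\|\E[\theta-\eps\Lambda\mid\cY]\|^2\\
&=n_1(1+s)+\omega^2y_p(t)-\|\E[\theta-\eps\Lambda\mid\cY]\|^2 .
\end{align*}
This proves \eqref{eq_d1}. Finally, $\E[\Lambda\mid L,\tilde L]=0$, so the last squared norm is at least $\|\E[\theta\mid L,\tilde L]\|^2$. That is at least $\Delta(s_0)$ when $\tilde L$ has SNR at least $c^2/2$.
\end{proof}

To change the ratio $\omega/(1+s)$, we need to control the middle term of \eqref{eq_d}.

\begin{Lemma}\label{lem_cross}
Let $s'=c^2/4$, $r>s_0$, and $t^\sharp:=t-\eps^2/(r-s_0)>0$. Then
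\[
\Big|(1+s)\ip{\cP X}{\cP\hat Y}-\omega\|\cP\hat Y\|^2+\omega y_p(t)\Big|
\le\sqrt{\Delta(r)}\Big(\|\cP\hat Y\|+\sqrt{y_{14}(t^\sharp)-y_1(t)}\Big).
\]
\end{Lemma}
\begin{proof}
We construct observations $(T,T')$ through which everything else depends on $M$. Let $G\sim\cN(0,r-s_0)$ be $\eps(Y_1-U)/t$ plus fresh Gaussian noise, which is possible because $t^\sharp>0$. Let $G'\sim\cN(0,c^2/4)$ be fresh noise. Put
\[
T=L+(r-s_0)X+G,\qquad T'=O_{21}-k'(1+s')F+\tfrac{c^2}{4}X'+G'.
\]
Then $(M,T,T')$ has the law of $(M,L_r,L')$. Since $G$ is independent of $(M,O_1)$, the statistic $T$ is sufficient for $M$ in $(T,O_1)$. The vector
\[
U^\sharp=U+\frac{\eps G}{r-s_0}=tO_{12}+\frac{\eps(T-L)}{r-s_0}
\]
is a function of $(T,O_1)$, and $Y_1-U^\sharp\sim\cN(0,t^\sharp)$ is independent of $(M,T,O_1)$. Also, $O_2$ equals $Q_2(2T'/c^2,F)^T$ plus noise independent of $(M,T,T',O_1,Y_1)$. Hence
\begin{equation}\label{eq_markov}
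M\to(T,T')\to(Y_1,\cY)
\end{equation}
is a Markov chain.

Given $M$, the pair $(T',O_2)$ observes $F$ at SNR $p^\sharp=10+4k'^2(1+s')^2/c^2\le14$. Let
\[
\hat Y^\sharp=\E[Y_1+q(Y_1-U^\sharp)/t^\sharp\mid M,T,T',\cY].
\]
As in Lemma~\ref{lem_y}, $\E[\hat Y^\sharp\mid M,\cY]=\hat Y$, so
\[
\|\hat Y^\sharp-\hat Y\|^2=y_{p^\sharp}(t^\sharp)-y_p(t)\le y_{14}(t^\sharp)-y_1(t).
\]
By \eqref{eq_markov}, the vector $A=\hat Y^\sharp-\E[\hat Y\mid\cY]=(\hat Y^\sharp-\hat Y)+\cP\hat Y$ is a function of $(T,T',\cY)$, and
\begin{equation}\label{eq_cs}
|\ip{(1+r)X-T}{A}|\le\sqrt{\Delta(r)}\,\|A\| .
\end{equation}

It remains to evaluate this inner product. We have $(1+r)X-T=(1+s_0)X-L-G$, with $\ip LA=0$ and $\ip XA=\ip{\cP X}{\cP\hat Y}$. Next, $\E[G\mid M,\cY]=\eps\Lambda=\omega(\hat Y-U)$. Therefore
\begin{align*}
\ip G{\hat Y^\sharp}&=\ip G{Y_1}=\eps n_1,\\
\ip G{\hat Y}&=\eps(t+q)\|\Lambda\|^2=\eps n_1+\omega y_p(t),\\
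\ip G{\cP\hat Y}&=\omega\|\cP\hat Y\|^2-\omega\eps\ip{\cP X}{\cP\hat Y}.
\end{align*}
Since $s_0+\omega\eps=s$, the left side of \eqref{eq_cs} is the left side of the lemma.
\end{proof}

\subsection{The Path}
Choose positive numbers $\zeta,\eta,\ell,t_1$ with $2\ell<t_1<t_*$, and put
\[
k=\frac{\omega_*}{1+s_*},\qquad s_1=s_*-\zeta-3\eta,\qquad r_1=s_1+\eta,\qquad t_0=t_1-2\ell .
\]
Starting from the true destination, follow five straight segments.
\begin{enumerate}
\item Decrease $s'$ from $c^2$ to $3c^2/4$.
\item Move $(s,t)$ from $(s_*,t_*)$ to $(s_*-\zeta,t_1)$, keeping $\omega=k(1+s)$.
\item Decrease $s$ to $s_1$, keeping $t=t_1$ and $\omega=k(1+s)$.
\item Decrease $s'$ to $c^2/4$.
\item Move $(\omega,t)$ to $(0,t_1-\ell)$, keeping $s=s_1$.
\end{enumerate}
Let $\bar s$ be an upper bound on $s_*$, and define
\begin{gather*}
\kappa=\frac{k^2(1+s_*)q(t_*+q)}{t_*},\qquad \delta=\frac{\eta}{8(1+\bar s)^2},\qquad \chi=\frac{\omega_*^2(t_1+q)^2}{\ell},\\
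\chi_0=\min\Big\{\eta,\ 4\delta,\ 2\delta\eta^2,\ \frac{(k'c)^2}{52(1+1/(2\delta))}\Big\}.
\end{gather*}

\begin{Lemma}\label{lem_path}
We have $\cE_*\le\kappa\cJ_1-\delta\Delta(r_1)$ under the following conditions:
\begin{itemize}
\item[(C1)] $Q_1\succ0$ from the start of segment 2 onward, that starting point excepted;
\item[(C2)] $(1+s_*)\dfrac{q(t_*-t_0)}{t_*(t_0+q)}\le\zeta-\eta$;
\item[(C3)] $\max\{\kappa,\chi\}\le\chi_0$.
\end{itemize}
\end{Lemma}
\begin{proof}
Let $D_i$ be the value of $\cE$ at the start of segment $i$ minus its value at the end. By \eqref{eq_end}, $\cE_*\le D_1+\dots+D_5$. For $t\ge t_0$, put $z(t)=y_{14}(t_0)-y_{14}(t)$, which is nonnegative and nondecreasing. Let $\bar z\ge z(t_1)$ be its average over $[t_1,t_*]$.

\emph{Segments 1 and 4.} On segment 1, $p$ runs from $1$ to $4$, and the squared norm in \eqref{eq_d2} is $2\,d\cJ_p/dp$. This is nonincreasing in $p$, so $\cJ_4-\cJ_1\ge3\Phi/13$. Hence
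\begin{equation}\label{eq_s1}
D_1\le-\frac{(k'c)^2}{12}(\cJ_4-\cJ_1)\le-\frac{(k'c)^2}{52}\Phi,\qquad D_4\le0 .
\end{equation}

\emph{Segments 2 and 3.} On the first third of segment 3, $\omega\eps\le\chi\le\eta$, so $s_0\ge r_1$. Lemma~\ref{lem_der} and $y_p\le y_{14}$ give
\begin{equation}\label{eq_s2}
D_2+D_3\le\frac{k^2}{2}(s_*-s_1)y_{14}(t_0)-\frac{k^2}{2}\zeta\bar z-4\delta\Delta(r_1).
\end{equation}

\emph{Segment 5.} Write $\omega=uk(1+s_1)$ and $t=t_1-\ell+u\ell$, with $u\in[0,1]$. Apply Lemma~\ref{lem_cross} with $r=r_1$. Since $r_1-s_0\ge\eta$ and $\eps^2\le\chi\ell$, we have $t-t^\sharp\le g:=\chi\ell/\eta\le\ell$. Put $w(t)=y_{14}(t-g)-y_1(t)$. Using \eqref{eq_d} and dropping the nonpositive term $-k\omega\|\cP\hat Y\|^2$, we obtain
\begin{align*}
\frac{d\cE}{du}&\le uk^2(1+s_1)y_p(t)+|k|\sqrt{\Delta(r_1)}\big(\|\cP\hat Y\|+\sqrt{w(t)}\big)-\frac{\ell\|\cP\hat Y\|^2}{2(t_1+q)^2}\\
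&\le uk^2(1+s_1)y_{14}(t_0)+\Big(\frac\chi2+\delta\Big)\Delta(r_1)+\frac{k^2}{4\delta}w(t).
\end{align*}
The second line uses $k^2\le\omega_*^2$ and two completions of squares.

Split $w$ into $y_{14}(t-g)-y_{14}(t)$ and $y_{14}(t)-y_1(t)$. Over $[t_1-\ell,t_1]$, the integral of the first part telescopes and is at most $g\,z(t_1)$. By Lemma~\ref{lem_y}, the integral of the second is at most $2(t_1+q)^2\Phi$. Thus
\begin{equation}\label{eq_s5}
D_5\le\frac{k^2}{2}(1+s_1)y_{14}(t_0)+\Big(\frac\chi2+\delta\Big)\Delta(r_1)+\frac{k^2\chi}{4\delta\eta}\bar z+\frac{\chi}{2\delta}\Phi .
\end{equation}

\emph{Summation.} The coefficients of $y_{14}(t_0)$ add up to $\mu=k^2(1+s_*)/2$. Let $\nu$ be the probability measure on $[0,t_*]$ with density proportional to $(t+q)^{-2}$. Lemma~\ref{lem_y} gives $\kappa\cJ_{14}=\mu\int y_{14}\,d\nu$. Since this density is decreasing and $z$ is nondecreasing,
\[
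\int y_{14}\,d\nu\ge y_{14}(t_0)-\int_{t_0}^{t_*}z\,d\nu\ge y_{14}(t_0)-\nu([t_0,t_*])\,\bar z .
\]
The fraction in (C2) is $\nu([t_0,t_*])$. Therefore
\[
\mu\,y_{14}(t_0)\le\kappa(\cJ_1+\Phi)+\frac{k^2}{2}(\zeta-\eta)\bar z .
\]
Together with \eqref{eq_s1}--\eqref{eq_s5}, this yields
\[
\cE_*\le\kappa\cJ_1+\Big(\kappa+\frac{\chi}{2\delta}-\frac{(k'c)^2}{52}\Big)\Phi+k^2\Big(\frac{\chi}{4\delta\eta}-\frac\eta2\Big)\bar z+\Big(\frac\chi2-3\delta\Big)\Delta(r_1).
\]
By (C3), the first two parentheses are nonpositive and the last is at most $-\delta$.
\end{proof}

\subsection{Choice of the Constants}
\emph{Case (a).} On $\mathcal K$, both $t_*$ and $s_\infty-a^2$ are bounded away from zero, and $\omega_*$ is bounded. Take $\bar s=\max_{\mathcal K}s_\infty$, $\zeta=2\eta$, $\ell=t_1/4$, and $t_1\le\frac12\min_{\mathcal K}t_*$.

First set $q=0$ in the formulas for the path. Then $\det Q_1=(s-a^2)(1/t-1)-(a-\omega)^2$. Its derivative along segment 2, parametrized by $[0,1]$, is
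\[
(t_*-t_1)\frac{s-a^2}{t^2}-2\eta\Big(\frac1t-1+2k(a-\omega)\Big).
\]
Fix $\eta$ so small that $6\eta<\min_{\mathcal K}s_\infty-\max\{a^2,r\}$ and that this derivative has a positive lower bound independent of $t_1$. This is possible because the negative term is $O(\eta/t)$. Next fix $t_1$ so small that $\det Q_1>0$ on segments 3--5 and $\chi=4\omega_*^2t_1<\chi_0$ throughout $\mathcal K$.

For every $q$, $\det Q_1$ vanishes at the start of segment 2. By continuity of $\det Q_1$ and its derivative, (C1) holds for all small $q>0$, uniformly on $\mathcal K$. So do (C2), (C3), and $r_1\ge r$, and we have $\kappa=O(q)$. Lemma~\ref{lem_path} now gives \eqref{eq_bc}.

\emph{Case (b).} Case (a) covers $[a/b,1-\beta]$ for any small $\beta>0$. For $\rho\in(1-\beta,1)$, we first move through true destinations with parameters $(b',\rho')$. For these, $t=1-\rho'^2$, $\eps=a-\rho'b'$, $s=b'^2+\eps^2/(t+q)$, and
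\[
\frac{\omega}{1+s}=\frac{\eps}{(1+b'^2)(t+q)+\eps^2}.
\]
This ratio is smooth near $(b',\rho',q)=(b,1,0)$, where its derivative in $b'$ is $(a-b)^{-2}\ne0$. Take $\beta$ small and $q\le\beta$. The implicit function theorem gives a curve $b'(\rho')$, for $\rho'\in[1-\beta,\rho]$, on which the ratio equals $k$ and $b'(\rho)=b$. Its derivative is bounded uniformly in $\rho$ and $q$. For small $\beta$, it follows that
\[
\frac{ds}{d\rho'}=\frac{2\rho'\eps^2}{(t+q)^2}+O\Big(\frac1{t+q}\Big)>0 .
\]
Along the curve $Q_1$ has rank one, so $\det(dQ_1)\le0$. The quadratic form in \eqref{eq_d} is congruent to $\frac12dQ_1$, so its determinant is also nonpositive. This says that $dt/ds\ge-k^2(t+q)^2$, and hence \eqref{eq_d1} applies.

The endpoints $(b'(1-\beta),1-\beta)$ lie in one compact set allowed in case (a). Put $t'=1-(1-\beta)^2$. For all small $q$, uniformly in $\rho$, case (a) and \eqref{eq_d1} give
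\[
\cE_*\le\frac{\kappa'}2\int_0^{t'}\frac{y_1(t)}{(t+q)^2}\,dt+\frac{k^2}{2}\int y_1(t)\,ds,
\]
where $\kappa'\ge0$ and the last integral is along the curve, on which $t\ge t_*$. Since $y_1$ is nonincreasing and $t'\ge t_*$, neither term decreases when $y_1$ is replaced by the constant $\int y_1\,d\nu$. That constant is a positive multiple of $\cJ_1$, which proves \eqref{eq_bc} with $\delta=0$.

\emph{Case (c).} First let $\rho=a/b$, so that $\omega_*=0$, $s_*=b^2$, and $t_*=1-a^2/b^2$. The hypothesis is exactly what allows us to choose $\lambda$ with
\[
(1+b^2)/t_*<\lambda<b^4/a^2 .
\]
Take $t_1=t_*-\tau$, $\zeta=\lambda\tau$, and $\bar s=b^2+1$. On segment 2, with $t=t_*-u$, the expression \eqref{eq_det} equals $u(b^2-\lambda a^2/b^2)-\lambda u^2$. Fix $\tau$ so small that its derivative is positive on $[0,\tau]$. Then fix $\eta$ and $\ell$ so small that \eqref{eq_det} is positive on segments 3--5 and
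\[
(1+s_*)(\tau+2\ell)/t_*<\lambda\tau-\eta .
\]
This implies (C2) for every $q$.

Now increase $\rho$, keeping $\tau,\zeta,\eta,\ell$ fixed. We have $|\omega_*|\le|\eps_*|/t_*$ and $t+q\le t_*+q$. Hence $\omega$, $\eps$, and their derivatives along the path are $O(|\eps_*|)$, uniformly in $q$. Also $\kappa\le\eps_*^2/t_*$ and $\chi\le\eps_*^2/\ell$, and \eqref{eq_det} still vanishes at the start of segment 2. Thus (C1)--(C3) hold for all $q>0$ when $\rho$ is close enough to $a/b$. This completes the proof of Proposition~\ref{prop_bc}.

\section{Proof of Proposition~\ref{prop_mac}(b)}\label{app_mac}
Put $v=1+c^2+S$ and $Y''=Y'+\cN(0,1)$. Let $\mathsf D$ be the relative entropy of $(Y,Y')$ with respect to $\cN(0,1+b^2)\times\cN(0,v)$. Writing out the Gaussian log-density gives
\begin{equation}\label{eq_b1}
I(M;Y,Y')\le n_1\Gamma(b^2)+n_2\Gamma(c^2+S)-j+\frac{c\ip{X'}F}{v}-\mathsf D .
\end{equation}
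For a vector $W$ with $\|W\|^2=n_1$, let $\mathsf D_W$ be the relative entropy of $(W,Y'')$ with respect to $\cN(0,1)\times\cN(0,v+1)$. A law with mean $m$ has relative entropy at least $|m|^2/(2x)$ from $\cN(0,x)$. So, if $M\to T\to Y_1$ is a Markov chain and $T$ is independent of the second-phase noises,
\begin{equation}\label{eq_b2}
c\ip{X'}F=\ip{\E[cX'\mid T]}{\E[F\mid T]}\le\tfrac14\|\E[Y''\mid T]\|^2\le\tfrac{v+1}{2}\mathsf D_T\le v\mathsf D_T .
\end{equation}
It remains to find such a $T$ with $\mathsf D_T\le\mathsf D+K\Delta(r)$.

Let $\bar Y=Y_1/\sqrt{1+a^2}$ and $\bar X=(X-aZ_1)/\sqrt{1+a^2}$. Let $N$ be standard Gaussian noise independent of $(M,Y_1,Y'')$. For $0<\vartheta<\pi/2$ and $|\varphi|<\pi/2$, define
\begin{align*}
E_1&=\bar X\sin\varphi+N\cos\varphi,& E_2&=\bar X\cos\varphi-N\sin\varphi,\\
W&=\bar Y\cos\vartheta+E_1\sin\vartheta,& E_3&=-\bar Y\sin\vartheta+E_1\cos\vartheta .
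\end{align*}
The vectors $W,E_2,E_3$ are orthogonal and have squared norm $n_1$. The pair $(Y_1,E_1)$ observes $X$ at SNR $r_\varphi$, where $1+r_\varphi=(1+a^2)/\cos^2\varphi$. Its sufficient statistic is
\[
L_{r_\varphi}=\frac{\sqrt{1+a^2}}{\cos^2\varphi}\,(a\bar Y+E_1\sin\varphi),
\]
and $(1+r_\varphi)X-L_{r_\varphi}=\sqrt{1+r_\varphi}\,E_2$.

Write $\hat E_i=\E[E_i\mid W,Y'']$. The pair $(W,Y'')$ is a function of $(Y_1,E_1,Y''-F)$, and $Y''-F$ observes $X'$ at SNR $c^2/2$. Hence $\|\hat E_2\|^2\le\Delta(r_\varphi)$.

The conditional score of $W$ given $Y''$ is $-\E[\xi\mid W,Y'']$, where
\[
\xi=\frac{N}{\sin\vartheta\cos\varphi}=W+E_3\cot\vartheta-E_2\frac{\tan\varphi}{\sin\vartheta}.
\]
Along a path of angles, the gradient formula of~\cite{pv} therefore gives
\begin{equation}\label{eq_b3}
\frac{d}{du}h(W\mid Y'')=\ip{\dot W}{\E[\xi\mid W,Y'']}
=\Big\langle\dot\vartheta\hat E_3+\dot\varphi\hat E_2\sin\vartheta,\ \hat E_3\cot\vartheta-\hat E_2\frac{\tan\varphi}{\sin\vartheta}\Big\rangle .
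\end{equation}

By \eqref{eq_psi}, $\Psi(\rho)>0$ means that $ab+\rho$ and $b-\rho a$ have opposite signs and that
\[
|ab+\rho|\,\frac{r-a^2}{1+r}>a\,|b-\rho a|
\]
at $r=s_\infty$. Fix $r\in(a^2,s_\infty)$ for which this still holds. Define acute angles by
\[
\sin^2\varphi_1=\frac{r-a^2}{1+r},\qquad \cot\vartheta_0=\frac{|ab+\rho|\sin\varphi_1}{|b-\rho a|},\qquad \cot\vartheta_1=\frac{a}{\sin\varphi_1}.
\]
Then $r_{\varphi_1}=r$ and $\vartheta_0<\vartheta_1$. We can write
\[
Y=\frac{(ab+\rho)\bar Y+(b-\rho a)\bar X}{\sqrt{1+a^2}}+\cN(0,t_*).
\]
Since $r<s_\infty$, the vector $W$ at $(\vartheta_0,-\varphi_1)$ is obtained from $Y$ by adding noise and scaling. Thus $\mathsf D_W\le\mathsf D$ there. At $(\vartheta_1,\varphi_1)$, the vector $W$ is proportional to $L_r$, and we take it as $T$.

On the straight path between these two points, $\dot\vartheta\cot\vartheta$ has a positive lower bound. Completing the square in $\hat E_3$ shows that \eqref{eq_b3} is at least $-K\|\hat E_2\|^2\ge-K\Delta(r)$, where $K$ depends only on the angles. Since $\mathsf D_W+h(W\mid Y'')$ is constant along the path, $\mathsf D_T\le\mathsf D+K\Delta(r)$. With \eqref{eq_b1} and \eqref{eq_b2}, this proves \eqref{eq_mac}.

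\section{Strict Suboptimality in Theorem~\ref{thm_dich}}\label{app_sub}
\subsection{An Achievable Rate}
We use a form of hybrid coding~\cite{kang,mlk}, and include its proof. Treat $n$ channel uses as one letter, and write $\mathbf X=(X,X')$ and $\mathbf Y=(Y,Y')$. Let $V=(\hat Y_1,F)$ be generated from $Y_1$ by a random kernel. Assume that the power constraints hold and that the informations below are finite. Then $\min\{R_1,R_2\}$ is achievable per letter, where
\[
R_1=I(\mathbf X;\mathbf Y,V),\qquad R_2=I(\mathbf X,V;\mathbf Y)-I(Y_1;V\mid\mathbf X).
\]

To see this, draw independent i.i.d.\ codebooks $\{\mathbf X(i)\}$ and $\{V(l)\}$, of rates $R$ and $R'>I(V;Y_1)$. The relay selects $l$ with probability proportional to the likelihood of its observation given $V(l)$, and sends the $F$-part of $V(l)$. This is the likelihood encoder of~\cite{scp}. The soft-covering lemma~\cite{cuff} states that, when $R'>I(V;Y_1)$, the output law induced by a uniformly chosen codeword approaches the i.i.d.\ law of $Y_1$ in expected total variation. We may therefore assume that $l$ is uniform, that the transmitted codewords and the outputs are i.i.d.\ with the prescribed law, and that all other codewords are independent of them.

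The destination searches for a pair of codewords using threshold tests on the information densities. A wrong message paired with the correct $l$ is excluded if $R<R_1$. A wrong message paired with a wrong $l$ is excluded if $R+R'<I(\mathbf X;V)+I(\mathbf X,V;\mathbf Y)$. Letting $R'\downarrow I(V;Y_1)$ gives $R<R_2$. Replacing codewords of atypically large power by zero, and idling for an arbitrarily small fraction of time, enforces the power constraints. Sending the second-phase codewords one block later makes the relay causal.

\subsection{Perturbation of the Gaussian Law}
Start with independent white Gaussian $X,X',F$ at full power, and $\hat Y_1=Y_1+\cN(0,q_{\rm cf})$. By \eqref{eq_cf} and \eqref{eq_cf2}, both $R_1$ and $R_2$ equal $n\Rcf+O(1)$. From now on, the symbols denote single coordinates.

Expansion gives the identity
\[
t_*\big[(ab+\rho)^2s_\infty-a^2(1+b^2)(1+s_\infty)\big]=(a-\rho b)\Psi(\rho).
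\]
In the case at hand, $\rho b<a$ and $\Psi(\rho)\le0$, so the right side is nonpositive. Also $s_*<s_\infty$. Hence
\begin{equation}\label{eq_c1}
a^2>\frac{s_*}{1+s_*}\cdot\frac{(ab+\rho)^2}{1+b^2}.
\end{equation}
Put $\sigma^2=1+a^2+q_{\rm cf}$. Let $f(X)$ and $g(\hat Y_1)$ be the normalized Hermite polynomials of degree $m\ge1$ in $X$ and $\hat Y_1/\sigma$. Then
\[
\E[fg]=\Big(\frac a\sigma\Big)^m,\quad \|\E[f\mid Y,\hat Y_1]\|=\Big(\frac{s_*}{1+s_*}\Big)^{m/2},\quad \|\E[g\mid Y]\|=\Big(\frac{|ab+\rho|}{\sigma\sqrt{1+b^2}}\Big)^m .
\]
Take $m$ large and approximate in $L^2$. By \eqref{eq_c1}, we obtain bounded zero-mean functions $f,g$ and positive numbers $u\ge\|\E[f\mid Y,\hat Y_1]\|$ and $w\ge\|\E[g\mid Y]\|$ for which $\Omega=\E[fg]/(uw)$ is as large as we wish.

Pair one first-phase use with one second-phase use. For small $\tau>0$, multiply the density of $(X,X')$ and the conditional density of $F$ given $\hat Y_1$, respectively, by
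\[
1+\frac\tau u f(X)\operatorname{sgn}X'\qquad\text{and}\qquad 1+\frac\tau w g(\hat Y_1)\operatorname{sgn}F .
\]
The marginal laws of $X$, $X'$, and $F$ are unchanged, while $\E[X'F]$ becomes $(2/\pi)\sqrt S\,\Omega\tau^2$.

The decrease in $R_1$ is the relative entropy between the new and old laws of $(Y,\hat Y_1,cX'+Z')$. It is at most their $\chi^2$-divergence, which is at most $\tau^2$.

In $R_2$, only $h(Y,Y')$ changes. Its increase is $c\E[X'F]/(1+c^2+S)$ minus the relative entropy between the new and old laws of $(Y,Y')$. The $\chi^2$-divergence of these laws is at most $(2\tau+O(\tau^2))^2$. Thus $R_2$ increases by at least
\[
\Big(\frac{2c\sqrt S\,\Omega}{\pi(1+c^2+S)}-4\Big)\tau^2-O(\tau^3).
\]

Finally, $\eps_*\ne0$, so $s_*$ has a negative derivative in $q$. Lowering $q$ by a suitable multiple of $\tau^2$ in one further first-phase use raises $R_1$ by at least $2\tau^2$. It lowers $R_2$ by at most $K'\tau^2$, where $K'$ does not depend on $f$ or $g$. Choose $\Omega$ large and then $\tau$ small. Both $R_1$ and $R_2$ then strictly increase. Applying this change to a positive fraction of the channel uses, and taking $n$ large, gives $\Ch>\Rcf$.

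\end{document}
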